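# The price of non-parallel level sets in regression of ranked responses: sharp dependence on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on the ranks of $Y_i=F(g(x_i)+\varepsilon_i)$, $i=1,\dots,n$. Here $F$ is unknown and strictly increasing, $\varepsilon_i$ is standard normal, and $g$ is a $[0,1]$-valued surface whose level sets are flat but need not be parallel. Let the covariates be uniform on any known convex body in $\mathbb R^p$, with $n\ge p\ge2$ and $n\ge p^2\log^9n$. For $1\le q\le2$, $q\ne3/2$, we prove that the minimax $L_q$ error for $g$, modulo additive constants, has exact order
$$p^{\max\{1/6,\,(q-1)/(2q)\}}\,n^{-1/3},$$
with constants that depend only on $q$. At $q=3/2$ our bounds differ by a factor $(\log p)^{2/3}$. The upper bound holds for every known log-concave design and rests on the slicing theorem. The lower bound holds even when the raw responses are observed. An example with truncated Gaussian covariates shows that root-$n$ estimation of the regression direction does not extend to such level sets.

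## 1 Introduction

Ranks determine a linear regression remarkably well. Donohue, Gamst, Rissman and Abramson (2016) regress the normal scores of the ranks on Gaussian covariates, and so estimate the direction of the coefficient vector at the root-$n$ rate. They suggest this as a way to fit response surfaces whose level sets are parallel hyperplanes. They also note that the reference surfaces in the study of synergy, called *asynergistic*, have flat level sets that need not be parallel. What does it cost to drop the word "parallel", and how does the cost grow with the number $p$ of covariates?

For fixed $p$ one expects the error $n^{-1/3}$ of isotonic regression. Our subject is the factor in front of it, for which there are two natural guesses. With parallel level sets and an unknown monotone profile, the factor is free of $p$. If every level set has $p$ free parameters of its own, it is $p^{1/3}$.

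For a uniform design on a convex region and large $n$, both guesses are wrong. The factor is $p^{1/6}$ for mean absolute error and $p^{1/4}$ for root mean square error, whatever the shape of the region. The reason is that level sets cannot cross anywhere in the region, even where no observation falls. Two level sets at distance $h$ can differ in tilt by about $h/\sqrt p$ in exponentially many ways, and by much more in comparatively few.

### 1.1 Asynergistic rank-based regression

Call a function $g$ on a convex set $K\subset\mathbb R^p$ *asynergistic* if $\{g>s\}$ and $\{g\le s\}$ are convex for every $s$. When both sets are nonempty, a hyperplane separates them. Let $\mathcal A$ be the class of asynergistic $g:K\to[0,1]$. We assume $n\ge p\ge2$ and the following.

- **(A1)** The $x_i$ are i.i.d. from a known law $P$ with a log-concave density and covariance $\Sigma$, and $K$ is the interior of its support.
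- **(A2)** The $\varepsilon_i$ are i.i.d. $\mathcal N(0,1)$ and independent of the covariates.
- **(A3)** $Y_i=F(g(x_i)+\varepsilon_i)$, where $g\in\mathcal A$ and $F$ is strictly increasing.
- **(A4)** The data are the $x_i$ and the ranks $R_n(Y_i)$.

Ranks do not identify an intercept. We therefore use the loss and minimax risk
$$d_q(g,\tilde g)=\inf_{s\in\mathbb R}\|g-\tilde g-s\|_q,\qquad \mathcal R_q=\inf_{\hat g}\sup_{g\in\mathcal A}\mathbf E\,d_q(\hat g,g),$$
where $\|\cdot\|_q$ is the norm of $L_q(P)$ and $1\le q\le 2$. Put
$$r_q=p^{\max\{1/6,\,(q-1)/(2q)\}}n^{-1/3}.$$
For $P$ uniform on any convex body and $q\ne3/2$, Theorems 3.7 and 3.10 give
$$c\Big(r_q+\sqrt{p/n}\Big)\le\mathcal R_q\le C_q\,r_q+C\sqrt{p/n}\,\log^{3/2}n.\tag{1}$$
Up to logarithms, then, the root mean square error is that of a linear model until $n\approx p^{3/2}$, and is $p^{1/4}n^{-1/3}$ afterwards.

Section 2 reviews related work and states the results we cite. Section 3 proves (1), and Section 4 treats Gaussian covariates. Proofs of the lemmas are in the appendix.

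## 2 Background

### 2.1 Monotone index models

Han (1987), Sherman (1993) and Cavanagh and Sherman (1998) developed rank correlation estimators of a linear index. Balabdaoui, Durot and Jankowski (2019) obtained the rate $n^{-1/3}$ for a monotone function of a linear index in fixed dimension. In all these models the level sets are parallel.

### 2.2 Non-parallel level sets

Donohue, Abramson and Gamst (2007) proposed fitting asynergistic surfaces by maximizing rank correlation. The same surfaces describe betweenness preferences, and the implicit equation (4) below resembles the representation of Dekel (1986).

Kereta, Klock and Naumova (2021) and Wu and Maggioni (2024) study functions of the closest point on a curve, whose level sets lie in hyperplanes normal to the curve. Under regularity conditions, Wu and Maggioni obtain the one-dimensional rate up to a logarithm and an approximation term, with constants polynomial in $p$. Mukherjee, Patra, Johnson and Morita (2020) treat the much larger class of quasiconvex functions, where the exponent of $n$ deteriorates with $p$.

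The class $\mathcal A$ is VC-major; see Giné and Koltchinskii (2006). Approximating its level sets one at a time gives an error $(p/n)^{1/3}$ up to logarithms. We know of no earlier result that improves this power of $p$ or identifies the correct one.

### 2.3 Log-concave measures

A random vector is *isotropic* if it has mean zero and identity covariance. We write $G$ for a standard Gaussian vector. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise. Marginals of log-concave laws, and their restrictions to convex sets, are log-concave. We also use the following facts.

- **(F1)** There is an absolute $a\in(0,1/4]$ such that every isotropic log-concave density in dimension $d\le3$ is at most $Ce^{-c|z|}$, and is at least $c$ on $[-2a,2a]^d$ (Lovász and Vempala, 2007; Kim and Samworth, 2016).
- **(F2)** An isotropic log-concave vector in $\mathbb R^d$ has differential entropy at least $-Cd$. This is the slicing theorem (Klartag and Lehec, 2024, display (6)).
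- **(F3)** If such a vector $X$ is independent of $G$, then $\mathbf E\,|\mathbf E[X\mid\sqrt sX+G]|^2\le Csd$ for $s>0$. This is the integrated form of the bound of Guan (2024); see displays (9) and (10) and Lemma 2.3 of Klartag and Lehec.
- **(F4)** For a convex body $K\subset\mathbb R^p$, the polar $D$ of $K-K$ satisfies $\operatorname{vol}(D)\operatorname{vol}(K)\ge(c/p)^p$ (Rogers and Shephard, 1957; Bourgain and Milman, 1987).

Lemma 3.2 bounds the covering numbers of the polar of an isotropic body. Such bounds go back to Giannopoulos and Milman (2014). Recent related work includes Brazitikos and Pandis (2026), Paouris and Pathak (2026) and arXiv:2612.43060, from which sharper forms may follow. We claim no novelty for that lemma, but we prove it because we need a version without symmetry or logarithmic loss.

### 2.4 Covering and testing

We use four further standard results.

- **(F5)** If $T$ is finite and $r$-separated, then $\mathbf E\max_{u\in T}u\cdot G\ge cr\sqrt{\log|T|}$ (Sudakov's inequality).
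- **(F6)** For any law $P$ on $\mathbb R^p$ and $\eta\le1/2$, the halfspaces have an $\eta$-net of size $\exp\{Cp\log(1/\eta)\}$ for the distance $P(A\triangle B)$ (Dudley, 1978).
- **(F7)** For $m$ i.i.d. variables with variance at most $\delta$, the median of $k\le m$ block means is within $C\sqrt{\delta k/m}$ of the mean with probability at least $1-e^{-k/8}$ (see Lugosi and Mendelson, 2019).
- **(F8)** Suppose $N\ge e^2$ parameters are $s$-separated in a pseudometric, and each of their laws has Kullback–Leibler divergence at most $\frac14\log N$ from one fixed law. Then the minimax risk is at least $s/5$ (Fano's inequality).

Our estimator is a multiscale version of the minimum distance method of Yatracos (1985).

## 3 Upper and lower bounds

The problem is invariant under affine maps of the covariates, so we take $P$ to be isotropic.

### 3.1 Upper bound

The first lemma converts distances between affine functions into distances between halfspaces.

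**Lemma 3.1.** *For affine functions $\ell,\tilde\ell$ with $\ell$ nonconstant,*
$$P(\{\ell>0\}\triangle\{\tilde\ell>0\})\le C\|\ell-\tilde\ell\|_2/\operatorname{sd}(\ell).$$

The rates at which a level set can tilt without crossing its neighbours form the convex set
$$V=\{v:\ v\cdot x\le1\text{ for all }x\in K\}.$$
Let $\chi(t)=1+\log(1/t)$ for $t\le1$, and $\chi(t)=t^{-8/7}$ for $t>1$.

**Lemma 3.2.** *The set $V$ lies in the ball of radius $C$ about the origin. For every $t>0$ it can be covered by at most $\exp\{Cp\chi(t)\}$ balls of radius $t/\sqrt p$.*

The exponent $8/7$ matters only because it exceeds one. This lets us cover whole paths of tilts without logarithmic loss. Let $\mathcal W$ be the set of $w:[0,1]\to\mathbb R^p$ with $w(0)=0$ and $w(t)-w(s)\in(t-s)V$ for $s<t$.

**Lemma 3.3.** *For every $\eta>0$, the set $\mathcal W$ can be partitioned into at most $\exp(C\sqrt p/\eta)$ cells of diameter at most $C\eta$ in the supremum norm.*

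A *chain* of length $M$ is a sequence $A_1\supset\dots\supset A_M$ of convex subsets of $K$ whose complements in $K$ are convex. The distance between two chains is $\max_iP(A_i\triangle\tilde A_i)$.

**Lemma 3.4.** *Let $\eta>0$ and $L\ge1$. The chains of length $M$ with all $P(A_i)\in[1/5,4/5]$ can be partitioned into $N$ cells of diameter at most $C\eta$, where*
$$\log N\le C\Big\{\frac{\sqrt p}{L\eta}+M+Mp\log L+p\log(2+1/\eta)\Big\}.$$

**Lemma 3.5.** *If $\eta\le1/2$ and $M\le2/\eta$, the same holds for the set of all chains of length $M$, with the last term replaced by $p\log^2(1/\eta)$.*

To handle all $q$ together we use a family of norms. Let $f^*$ be the decreasing rearrangement of $|f|$ on $(0,1)$. For $0<\delta\le1$ put
$$\|f\|_{(\delta)}=\int_0^\delta f^*(u)\,du=\sup\{\mathbf Ef\varphi:\ |\varphi|\le1,\ \mathbf E|\varphi|\le\delta\},$$
and let $B(\delta)=\sqrt p\,\min(1,\delta\sqrt p)^{3/4}$.

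**Lemma 3.6.** *For $\eta\le1/2$, the class $\mathcal A$ contains a $C\eta$-net for $\|\cdot\|_{(\delta)}$ whose size $N$ satisfies*
$$\log N\le C\{B(\delta)/\eta+p\log^2(1/\eta)\}.$$

**Theorem 3.7.** *Under (A1)–(A4) there is one estimator $\hat g$ such that, for all $q\in[1,2]\setminus\{3/2\}$,*
$$\sup_{g\in\mathcal A}\mathbf E\,d_q(\hat g,g)\le C_q\,r_q+C\sqrt{p/n}\,\log^{3/2}n,$$
*where $C_q$ depends only on $q$. For $q=3/2$ the bound holds with $C(\log p)^{2/3}$ in place of $C_q$.*

*Proof.* The comparisons $Z_i=\mathbf 1\{R_n(Y_{2i})>R_n(Y_{2i-1})\}$, $i\le m=\lfloor n/2\rfloor$, are i.i.d. together with their covariates. Their regression function is
$$\mu_g(x,y)=\Phi\big((g(y)-g(x))/\sqrt2\big).$$
For $f=g-\tilde g$, the difference $|\mu_g-\mu_{\tilde g}|(x,y)$ lies between two constant multiples of $|f(y)-f(x)|$. Take norms of functions of pairs under $P\otimes P$. The triangle and Jensen inequalities give
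$$\|\mu_g-\mu_{\tilde g}\|_{(\delta)}\le C\|g-\tilde g\|_{(\delta)},\qquad d_q(g,\tilde g)\le C\|\mu_g-\mu_{\tilde g}\|_q.\tag{2}$$

For each $\delta=2^{-j}\in[1/(2n),1]$ put
$$\eta_\delta=\big(\delta B(\delta)/n\big)^{1/3}+\sqrt{\delta p/n}\,\log n .$$
We construct $\hat g\in\mathcal A$ such that, with probability at least $1-C/n$,
$$\|\mu_{\hat g}-\mu_g\|_{(\delta)}\le C\eta_\delta\quad\text{for all these }\delta.\tag{3}$$
The left side never exceeds $\delta$. So we need only treat those $\delta$ with $\eta_\delta\le c_0\delta$, where $c_0$ is a small constant.

Put $H_\delta=n\eta_\delta^2/\delta$, so that $\log n\le H_\delta\le c_0^2n$. Since $\eta_\delta\ge c/n$, Lemma 3.6 gives a $C\eta_\delta$-net of size at most $\exp(CH_\delta)$. For each pair $g_1,g_2$ in the net choose $\varphi$ with
$$|\varphi|\le1,\qquad\mathbf E|\varphi|\le\delta,\qquad\mathbf E(\mu_{g_1}-\mu_{g_2})\varphi=\|\mu_{g_1}-\mu_{g_2}\|_{(\delta)}.$$
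The variables $Z_i\varphi(x_{2i-1},x_{2i})$ have mean $\mathbf E\mu_g\varphi$ and variance at most $\delta$. Let $T_\varphi$ be their median of means with $\lceil CH_\delta\rceil$ blocks, which is at most $m$ when $c_0$ is small. By (F7) and a union bound, with probability at least $1-C/n$ we have $|T_\varphi-\mathbf E\mu_g\varphi|\le C_1\eta_\delta$ for all $\delta$ and $\varphi$.

Fix a countable $L_1$-dense subset of $\mathcal A$. Let $\hat g$ be its first member that satisfies all these inequalities with $2C_1$ in place of $C_1$, and let $\hat g=0$ if there is none. On the event above such a member exists, and
$$\Big|\int(\mu_{\hat g}-\mu_g)\varphi\,d(P\otimes P)\Big|\le3C_1\eta_\delta .$$
Apply this to the $\varphi$ belonging to the net points nearest to $\hat g$ and $g$. Together with (2), this proves (3).

Now let $f=\mu_{\hat g}-\mu_g$. Since $f^*(\delta)\le\|f\|_{(\delta)}/\delta$ and $f^*$ decreases, (3) gives, for $1/n\le u\le1$,
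$$f^*(u)\le Cp^{1/6}n^{-1/3}\,u^{-2/3}\min(1,u\sqrt p)^{1/4}+C\sqrt{p/(nu)}\,\log n .$$
The interval $(0,1/n)$ contributes at most $n^{-1/2}$ to $\|f\|_q$. The last term contributes at most $C\sqrt{p/n}\log^{3/2}n$.

It remains to bound the $L_q$ norm of $u^{-2/3}\min(1,u\sqrt p)^{1/4}$. On $(0,p^{-1/2})$ it is at most $Cp^{1/3-1/(2q)}$, because $5q/12\le5/6$. On $(p^{-1/2},1)$ it is at most $C_q\max(1,p^{1/3-1/(2q)})$ when $q\ne3/2$, and at most $(\log p)^{2/3}$ when $q=3/2$. Finally use (2), and the bound $d_q\le1$ on the exceptional event. ∎

### 3.2 Lower bound

In arbitrary affine coordinates define
$$\Lambda=\operatorname{vol}(K)^{1/p}(\det\Sigma)^{-1/(2p)}.$$
Every uniform design has $\Lambda\le\sqrt{2\pi e}$, because the Gaussian law maximizes entropy for a given covariance. In this subsection and the proofs of its lemmas, constants may depend on an upper bound $\Lambda_0$ for $\Lambda$.

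Let $e_1$ be the first coordinate vector and write $\xi=e_1\cdot x$. For $\theta\le1$, a *$\theta$-tilt set* is a finite set $\mathcal U$ of at least $e^{3p}$ vectors orthogonal to $e_1$ such that, for distinct $v,\tilde v\in\mathcal U$,
$$\sup_{x\in K}|v\cdot x|\le1,\qquad|v|\le\theta,\qquad|v-\tilde v|\ge c\theta .$$

**Lemma 3.8.** *If $\Lambda\le\Lambda_0$, there is a $\theta$-tilt set with $\theta=p^{-1/2}$.*

Fix a smooth function $b$ supported in $(0,1)$, with $0\le b\le1/20$, $|b'|\le1/4$, and $b=1/20$ on $[1/4,3/4]$. For an integer $J\ge1$ let $h=a/J$, with $a$ from (F1), and let $t_j=(j+\frac12)h$ for $0\le j<J$. For $\omega\in\mathcal U^J$, and also for $\omega=0$, define $\tau_\omega(x)$ as the solution $t$ of
$$t-w_\omega(t)\cdot x=\xi,\qquad w_\omega(t)=h\sum_{j=0}^{J-1}b(t/h-j)\,\omega_j.\tag{4}$$
Thus $\tau_0=\xi$. We also use the staircase and the unit normal
$$\sigma_\omega=J^{-1}\sum_{j=0}^{J-1}\mathbf 1\{\tau_\omega>t_j\},\qquad\nu_\omega=\nabla\tau_\omega/|\nabla\tau_\omega|.$$

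**Lemma 3.9.** *Let $\mathcal U$ be a $\theta$-tilt set. Each $\tau_\omega$ is well defined, smooth and asynergistic, and $1/2\le|\nabla\tau_\omega|\le2$. It maps the slab $\{0\le\xi\le a\}$ into $[0,a]$ and equals $\xi$ elsewhere. There is $\Omega\subset\mathcal U^J$ with $|\Omega|\ge e^{Jp}$ such that, for distinct $\omega,\tilde\omega\in\Omega$,*
$$\|\tau_\omega-\tau_0\|_2^2\le\frac{C\theta^2}{J^2},\qquad\|\tau_\omega-\tau_{\tilde\omega}\|_1\ge\frac{c\theta}J,\qquad\int|\nu_\omega-\nu_{\tilde\omega}|\,dP\ge\frac{c\theta}J,\tag{5}$$
$$\|\sigma_\omega-\sigma_0\|_2^2\le\frac{C\theta}{J^2},\qquad\|\sigma_\omega-\sigma_{\tilde\omega}\|_q\ge\frac{c\theta^{1/q}}J.\tag{6}$$
*The constants depend only on the separation constant of $\mathcal U$.*

**Theorem 3.10.** *Assume (A1)–(A4) and $\Lambda\le\Lambda_0$. Then for $1\le q\le2$,*
$$\mathcal R_q\ge c\big(r_q+\sqrt{p/n}\big),$$
*where $c$ depends only on $\Lambda_0$. This remains true if the values $g(x_i)+\varepsilon_i$ are observed.*

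*Proof.* The ranks are functions of those values, so it suffices to prove the last assertion. In that experiment the divergence between $g$ and $\tilde g$ is $\frac n2\|g-\tilde g\|_2^2$. Write $[y]$ for the point of $[0,1]$ nearest to $y$. Nondecreasing functions of asynergistic functions are asynergistic. We use three families.

*Linear surfaces.* Let $r=\sqrt{p/(2n)}$. Take at least $3^p$ points $\beta$ that are $r/3$-separated in the ball of radius $r$, and put $g_\beta=[\frac12+\beta\cdot x]$. The divergence of each from the constant $\frac12$ is at most $p/4$.

In orthonormal coordinates for a plane containing $\beta$ and $\tilde\beta$, both surfaces are affine on the square $[-a,a]^2$. So (F1) gives $d_1(g_\beta,g_{\tilde\beta})\ge cr$, and (F8) gives $\mathcal R_q\ge c\sqrt{p/n}$.

*Smoothly tilting surfaces.* Let $\theta=p^{-1/2}$ and suppose $n\ge p^2$. The functions $[\tau_\omega]\in\mathcal A$ have the same differences as the $\tau_\omega$. These differences vanish on $\{\xi<0\}$, which has probability at least $c$. For any $f$ vanishing there, $|s|\le C\|f-s\|_q$, and so
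$$\inf_s\|f-s\|_q\ge c\|f\|_q.\tag{7}$$
Choose $J=\lceil C(n\theta^2/p)^{1/3}\rceil$. By (5) the divergences from $[\tau_0]$ are at most $Jp/4$. Hence
$$\mathcal R_q\ge c\theta/J\ge c(p\theta/n)^{1/3}=cp^{1/6}n^{-1/3}.$$

*Staircases.* Suppose $n\ge p^{3/2}$ and choose $J=\lceil C(n\theta/p)^{1/3}\rceil$. By (6) the divergences of the $\sigma_\omega$ from $\sigma_0$ are at most $Jp/4$. Inequality (7) applies again, so
$$\mathcal R_q\ge c\theta^{1/q}/J\ge cp^{(q-1)/(2q)}n^{-1/3}.$$

When $n$ is below the threshold for the second or third bound, that bound is at most $c\sqrt{p/n}$ and follows from the first. ∎

## 4 Application to Gaussian covariates

Hyperplanes that do not cross anywhere in $\mathbb R^p$ are parallel, so an exactly Gaussian design hides the question. Let $P$ instead be $\mathcal N_p(0,I)$ conditioned on $K=\{|x|<\rho\}$, where $\rho\ge\sqrt p$. For $\rho=\sqrt p+2\sqrt{\log n}$, Gaussian concentration shows that the whole covariate sample is within total variation distance $1/n$ of a Gaussian sample.

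Let $\mathcal S$ be the class of smooth asynergistic $g:K\to\mathbb R$ with $1/2\le|\nabla g|\le2$, and put $\nu_g=\nabla g/|\nabla g|$. When $g$ is linear, $\nu_g$ is the direction estimated by Donohue et al. (2016).

**Theorem 4.1.** *Assume (A2)–(A4) with this design and with $\mathcal S$ in place of $\mathcal A$. If $n\ge p\rho^2$, then every estimator $\hat\nu$, even one that uses the values $g(x_i)+\varepsilon_i$, satisfies*
$$\sup_{g\in\mathcal S}\mathbf E\int|\hat\nu-\nu_g|\,dP\ge c\Big(\frac p{n\rho}\Big)^{1/3},$$
*with $c$ absolute.*

*Proof.* The covariance of $P$ is $s^2I$ with $s\le1$. The ball has Gaussian measure at least $1/2$, so the one-dimensional marginal densities of $P$ are bounded by an absolute constant. Hence $s\ge c$.

In the isotropic coordinates $x/s$, put $\theta=s/\rho$. A maximal $e^{-6}\theta$-separated subset of the ball of radius $\theta$ in $e_1^\perp$ is a $\theta$-tilt set. By Lemma 3.9, the surfaces $s\tau_\omega(x/s)$ belong to $\mathcal S$. With $J=\lceil C(n\theta^2/p)^{1/3}\rceil$, their divergences from the linear surface $\xi$ are at most $Jp/4$. The last inequality in (5) and (F8) give the lower bound $c\theta/J$. Since $n\theta^2\ge cp$, this is at least $c(p\theta/n)^{1/3}$. ∎

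The bound exceeds the parametric rate $\sqrt{p/n}$ by a factor of order $(n/p\rho^2)^{1/6}$. Also $\Lambda\le C\rho/\sqrt p$, so (1) holds for this design whenever $\rho\le3\sqrt p$.

## 5 Discussion

The power of $p$ in $r_q$ comes entirely from non-parallelism. Suppose $g=f(\beta\cdot x)$, with $|\beta|=1$ and $f$ monotone. By Lemma 3.1, moving $\beta$ by $\eta^2$ changes $g$ by at most $C\eta$ in $L_2$. Bounded monotone functions have $L_2$ entropy at most $C/\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Least squares on the comparisons $Z_i$ over a net therefore has error at most $C(n^{-1/3}+\sqrt{p\log n/n})$ on this subclass.

Some assumption on the design is needed. Let $K$ be the product of $[0,1]$ and a simplex with $p$ vertices, and put the covariates on the $p$ edges above the vertices. Given increasing bijections $f_1,\dots,f_p$ of $[0,1]$, the equation $\sum_j\lambda_jf_j^{-1}(g)=t$ defines an asynergistic surface in the barycentric coordinates $\lambda$ and the height $t$. It equals $f_j$ on edge $j$. This design thus contains $p$ unrelated isotonic regressions with about $n/p$ observations each, for which the error has order $(p/n)^{1/3}$.

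The slicing theorem cannot be avoided in Lemma 3.6. For a uniform design, run the proof of Lemma 3.8 on $D$ itself, which lies in the unit ball, and omit the appeal to Lemma 3.2. This gives $e^{3p}$ tilts separated by $c/(\Lambda\sqrt p)$. The separation argument for (5) then shows that the $L_1$ entropy of $\mathcal A$ is at least $c\sqrt p/(\Lambda\eta)$ for small $\eta$. Lemma 3.6 with $\delta=1$ therefore forces $\Lambda\ge c$, which is the slicing theorem.

Our estimator uses only disjoint comparisons. It therefore applies when responses are ranked within assay plates, as in the application of Donohue et al. (2016), provided the samples are assigned at random to plates of size at least two. Each plate may have its own $F$.

The estimator needs the design to be known, and it is not computationally practical. We do not know whether the same powers of $p$ are attainable for an unknown design or in polynomial time, or whether the logarithm at $q=3/2$ is needed.

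## 6 Appendix

### 6.1 Proof of Lemma 3.1

Both functions depend only on an isotropic two-dimensional marginal $z$. We may write $\ell=\operatorname{sd}(\ell)(z_1-s)$. Put $d=\|\ell-\tilde\ell\|_2/\operatorname{sd}(\ell)$. Where the signs differ we have $|\ell|\le|\ell-\tilde\ell|$, so $|z_1-s|\le d(1+|z|)$. The part of this region with $k\le|z|<k+1$ has area at most $4(k+1)(k+2)d$. By (F1) the density there is at most $Ce^{-ck}$. Sum over $k\ge0$. ∎

### 6.2 Proof of Lemma 3.2

Let $X\sim P$. For $v\in V$, (F1) gives $c|v|\le\mathbf E|v\cdot X|=2\mathbf E(v\cdot X)_+\le2$. This is the first assertion.

Fix $v_0\in V$ and $r=t/\sqrt p$. Let $T$ be an $r/2$-separated subset of $\{u\in V-v_0:|u|\le r\}$. We claim that
$$\log|T|\le Cp\min(1,t^{-8/7}).\tag{8}$$
Given (8), start from a single large ball and repeatedly halve the radius, keeping all centres in $V$. Summing (8) over $2t,4t,8t,\dots$ proves the lemma.

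Comparing volumes gives $|T|\le5^p$, so assume $t\ge1$ and $|T|\ge2$. Let $S(y)=\max_{u\in T}u\cdot y$, and let $u(y)$ be a maximizer. Put
$$W=\mathbf ES(G),\qquad U=\mathbf ES(-X).$$
Both lie in $(0,t]$. Since $u\cdot X\le1-v_0\cdot X$ for $u\in T$, we also have $\mathbf ES(X)\le1$.

*Step 1: a bound on $U$.* Let $Y=-\sqrt sX+G$, with $G$ independent of $X$. By Jensen's inequality and (F3),
$$\sqrt s\,U\le\mathbf ES(Y)\le\sqrt s\,\mathbf E\big[u(Y)\cdot\mathbf E[-X\mid Y]\big]+W\le Cst+W.$$
Taking $s=W/t$ gives $U\le C\sqrt{Wt}$.

*Step 2: a coupling.* Let $A=\mathbf E[u(G)G^\top]$ have singular value decomposition $\sum_i\alpha_ia_ib_i^\top$, with $\alpha_1\ge\dots\ge\alpha_p\ge0$. Then $W=\operatorname{tr}A\le\sum_i\alpha_i$.

We now realize $X$ as a function of $G$ by the Knothe–Rosenblatt construction. Successively set $a_i\cdot X=\Psi_i(b_i\cdot G)$. Here $\Psi_i=Q_i\circ\Phi$, and $Q_i$ is the conditional quantile function of $a_i\cdot X$ given $a_1\cdot X,\dots,a_{i-1}\cdot X$. The conditional laws are log-concave, so $\Psi_i$ is increasing and continuously differentiable.

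Let $h_i$ be the corresponding conditional differential entropy. Gaussian integration by parts, Jensen's inequality and a change of variables give
$$\kappa_i:=\mathbf E(a_i\cdot X)(b_i\cdot G)=\mathbf E\Psi_i'\ge\exp\mathbf E\log\Psi_i'=e^{h_i}/\sqrt{2\pi e}.$$
By the chain rule and (F2), $h_1+\dots+h_k\ge-Ck$ for every $k$. The arithmetic–geometric mean inequality then gives $\kappa_1+\dots+\kappa_k\ge ck$. Summation by parts yields
$$\mathbf E[X\cdot AG]=\sum_i\alpha_i\kappa_i\ge c\sum_i\alpha_i\ge cW.$$

*Step 3: a Hermite expansion.* This step is in the spirit of Banaszczyk, Litvak, Pajor and Szarek (1999). Let $\tilde G$ be an independent copy of $G$, and for $|\lambda|\le1$ put
$$\psi(\lambda)=\mathbf E\big[X\cdot u(\lambda G+\sqrt{1-\lambda^2}\,\tilde G)\big].$$
Since $u$ takes values in $T$, we have $-U\le\psi\le1$. Mehler's formula gives $\psi(\lambda)=\sum_{k\ge1}\gamma_k\lambda^k$, where $\gamma_k$ is the inner product of the Hermite components of degree $k$ of $X$ and $u(G)$. There is no constant term because $\mathbf EX=0$. We have $\gamma_1=\mathbf E[X\cdot AG]$, and Cauchy–Schwarz gives $\sum_k|\gamma_k|\le r\sqrt p=t$.

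The even part of $\psi$ shows that $-U\le\gamma_2\lambda^2+t\lambda^4$. Taking $\lambda^4=U/t$ gives $\gamma_2\ge-2\sqrt{Ut}$. Thus for $0<\lambda\le1$,
$$\gamma_1\le\lambda^{-1}+2\sqrt{Ut}\,\lambda+t\lambda^2.$$
Take $\lambda^{-1}=\max\{(Ut)^{1/4},t^{1/3}\}$. By Steps 1 and 2,
$$W\le C\gamma_1\le C\max\{W^{1/8}t^{3/8},t^{1/3}\},$$
so $W\le Ct^{3/7}$. By (F5), $\log|T|\le CW^2/r^2\le Cpt^{-8/7}$, which is (8). ∎

### 6.3 Proof of Lemma 3.3

For $j\ge0$ put $s_j=2^j\eta\sqrt p$ and $m_j=\min(s_j,1/s_j)^{1/10}$. The increment of $w$ over each of the $2^j$ dyadic intervals of length $2^{-j}$ lies in $2^{-j}V$. Cover that set by balls of radius $\eta m_j$, and record a ball containing each increment.

By Lemma 3.2, the logarithm of the number of records is at most
$$Cp\sum_j2^j\chi(s_jm_j)=\frac{C\sqrt p}\eta\sum_js_j\chi(s_jm_j).$$
The summand on the right is at most $Cs_j(1+\log(1/s_j))$ when $s_j\le1$, and equals $s_j^{-1/35}$ when $s_j>1$. The $s_j$ double at each step, so the sum is at most $C$.

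The value of $w$ at a dyadic point is a sum of at most one increment from each level. Two paths with the same record therefore differ by at most $2\eta\sum_jm_j\le C\eta$ at dyadic points, and everywhere by continuity. ∎

### 6.4 Proof of Lemma 3.4

Choose nonconstant affine functions $\ell_i$ with $\ell_i\ge0$ on $A_i$ and $\ell_i\le0$ on $K\setminus A_i$. Then $A_i=\{\ell_i>0\}$ up to a null set.

The image of $K$ under $(\ell_i,\ell_{i+1})$ is convex and misses the open quadrant $(-\infty,0)\times(0,\infty)$. By separation, $\alpha\ell_i\ge\beta\ell_{i+1}$ on $K$ for some $\alpha,\beta\ge0$, not both zero. Both are positive, because both functions change sign on $K$. After successive rescalings we may therefore assume
$$\ell_1\ge\ell_2\ge\dots\ge\ell_M\quad\text{on }K.$$

Let $s_i=\operatorname{sd}(\ell_i)$. Since $P(\ell_i>0)\in[1/5,4/5]$, Cantelli's inequality gives $|\mathbf E\ell_i|\le2s_i$. The density of $\ell_i$ is at most $C/s_i$. It follows that $\mathbf E(\ell_i)_+$ and $\mathbf E(\ell_i)_-$ both lie in $[cs_i,3s_i]$. The first decreases in $i$ and the second increases, so all the $s_i$ are comparable. After a common rescaling, $c\le s_i\le1/4$.

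Write $\ell_i(x)-\ell_M(x)=u_i-w_i\cdot x$. Taking means shows that $1\ge u_1\ge\dots\ge u_M=0$. The ordering of the $\ell_i$ gives $w_i-w_{i+1}\in(u_i-u_{i+1})V$. (If $u_i=u_{i+1}$, the nonnegative function $\ell_i-\ell_{i+1}$ has mean zero, so $w_i=w_{i+1}$.) Interpolating linearly and extending by a constant, we obtain $w\in\mathcal W$ with $w(u_i)=w_i$.

We record three things.

- The function $\ell_M$ to within $L\eta$ in $L_2(P)$. There are at most $(1+2/\eta)^{p+1}$ possibilities.
- The cell of $w$ from Lemma 3.3 at scale $L\eta$.
- The monotone sequence $\lfloor u_i/(L\eta)\rfloor$. There are at most $2^{M+1/(L\eta)}$ possibilities.

Paths in $\mathcal W$ are $C$-Lipschitz. So the record confines each $\ell_i$ to an $L_2(P)$ ball of radius $CL\eta$ in a space of dimension $p+1$. If $L>2$, cover each such ball by at most $(3L)^{p+1}$ balls of radius $C\eta$, and record one that contains $\ell_i$. This adds $CMp\log L$ to the logarithm of the number of records. By Lemma 3.1, chains with the same record are within $C\eta$ of each other. ∎

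### 6.5 Proof of Lemma 3.5

Let $k_0=\lceil\log_2(1/\eta)\rceil$. Label each index $i$ by whether $P(A_i)\le1/2$, and by the $k\in\{1,\dots,k_0\}$, if there is one, for which
$$2^{-k-1}<\min\{P(A_i),1-P(A_i)\}\le2^{-k}.$$
The labels occur in a fixed order along the chain, so there are at most $(M+1)^{2k_0+2}\le\exp\{C\log^2(1/\eta)\}$ labelings. Record the labeling. A set with no $k$ is within $\eta$ of $\varnothing$ or of $K$, and needs no further record.

Consider the sets that share a label with a given $k$. Passing to complements if necessary, assume that their probabilities lie in $(2^{-k-1},2^{-k}]$. Translate the boundary of the largest to obtain a halfspace of probability $\frac32\,2^{-k}$ that contains them all. Record a halfspace $H$ within $\eta/20\le2^{-k}/10$ of it. By (F6), this adds $Cp\log(1/\eta)$ to the logarithm of the number of records.

Each set of the group has $P(A_i\setminus H)\le\eta/20$ and $P(A_i\mid H)\in[1/4,5/7]$. The law $P(\cdot\mid H)$ is log-concave, and the sets $A_i\cap H$ form a chain for it. Lemma 3.4 is affine invariant, so we may apply it to this law at scale $2^k\eta$ and record the cell.

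Two chains with the same records satisfy, for $i$ in this group,
$$P(A_i\triangle\tilde A_i)\le CP(H)2^k\eta+\eta/10\le C\eta .$$
Now sum the costs over the at most $2k_0$ groups. Their lengths add to at most $M$, the terms $\sqrt p/(L2^k\eta)$ form two geometric series, and the remaining terms add to at most $Cp\log^2(1/\eta)$. ∎

### 6.6 Proof of Lemma 3.6

If $\delta\le\eta$, one function is a net. Otherwise let $M=\lceil\delta/\eta\rceil\le2\delta/\eta$ and $L=\max\{1,1/(\delta\sqrt p)\}$.

The sets $A_i=\{g>i/M\}$ form a chain, and $g$ is uniformly within $1/M$ of $M^{-1}\sum_i\mathbf 1_{A_i}$. Suppose the chains of $g$ and $\tilde g$ lie in the same cell of Lemma 3.5. Since $\|f\|_{(\delta)}\le\min(\|f\|_1,\delta\|f\|_\infty)$,
$$\|g-\tilde g\|_{(\delta)}\le2\delta/M+C\eta\le C\eta .$$
Finally,
$$\frac{\sqrt p}{L\eta}+M+Mp\log L\le\frac{C\sqrt p}\eta\cdot\frac{1+\log L}L\le\frac{C\sqrt p}{\eta L^{3/4}}=\frac{CB(\delta)}\eta .\qquad∎$$

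### 6.7 Proof of Lemma 3.8

Let $D$ be the polar of $K-K$. Since $0\in K$, every $v\in D$ has $|v\cdot x|\le1$ on $K$, and so $D\subset V$. By (F4), $\operatorname{vol}(D)\ge(c/(p\Lambda))^p$. By Lemma 3.2, $D$ is covered by $e^{Cp}$ balls of radius $\theta=p^{-1/2}$.

The set $D$ is symmetric and convex. By the Brunn–Minkowski inequality, its intersection with a ball of radius $\theta$ has the largest volume when the ball is centred at the origin. So $D_0=D\cap\{|v|\le\theta\}$ has volume at least $(c/p)^p$.

For the same reason, the central section is the largest section of $D_0$ orthogonal to $e_1$. Hence
$$\operatorname{vol}_{p-1}(D_0\cap e_1^\perp)\ge(c/p)^p/(2\theta)\ge(c_1/p)^{p-1}.$$
A ball of radius $c_2\theta$ in $e_1^\perp$ has volume at most $(Cc_2/p)^{p-1}$. For small $c_2$, a maximal $c_2\theta$-separated subset of the section therefore has at least $e^{6(p-1)}\ge e^{3p}$ points. ∎

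### 6.8 Proof of Lemma 3.9

For $x\in K$, the derivative of $t\mapsto t-w_\omega(t)\cdot x$ lies in $[3/4,5/4]$. So (4) has a unique solution, which is smooth in $x$, and
$$\{\tau_\omega>t\}=\{\xi+w_\omega(t)\cdot x>t\},\qquad\nabla\tau_\omega=\frac{e_1+w_\omega(\tau_\omega)}{1-w_\omega'(\tau_\omega)\cdot x}.$$
This gives asynergy and the gradient bounds.

The path $w_\omega$ vanishes at the points $jh$ and outside $(0,a)$. So $\tau_\omega=\xi$ when $\xi\notin(0,a)$, and $\tau_\omega$ maps the slab $S_j=\{jh\le\xi\le(j+1)h\}$ into $[jh,(j+1)h]$. On $S_j$,
$$|\tau_\omega-\xi|\le h|\omega_j\cdot x|/20\le h/20.$$
On the narrower slab $S_j^\circ=\{|\xi-t_j|\le h/5\}$ we therefore have $|\tau_\omega-t_j|\le h/4$. There
$$\tau_\omega=\xi+h\,\omega_j\cdot x/20,\qquad\nu_\omega=\frac{e_1+h\omega_j/20}{|e_1+h\omega_j/20|}.$$

Let $\Omega$ be a maximal subset of $\mathcal U^J$ whose members differ pairwise in at least $J/2$ coordinates. Then $|\Omega|\ge2^{-J}|\mathcal U|^{J/2}\ge e^{Jp}$.

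To prove (5), note that for $v\perp e_1$, (F1) gives
$$\mathbf E[(v\cdot x)^2;S_j]\le Ch|v|^2,\qquad\mathbf E[|v\cdot x|;S_j^\circ]\ge ch|v|,\qquad P(S_j^\circ)\ge ch.$$
Each slab thus contributes at most $Ch^3\theta^2$ to $\|\tau_\omega-\tau_0\|_2^2$. Each $j$ with $\omega_j\ne\tilde\omega_j$ contributes at least $ch^2\theta$ to $\|\tau_\omega-\tau_{\tilde\omega}\|_1$. It also contributes at least $ch^2\theta$ to $\int|\nu_\omega-\nu_{\tilde\omega}|\,dP$, because $v\mapsto(e_1+v)/|e_1+v|$ is bi-Lipschitz on the unit ball of $e_1^\perp$, with absolute constants. Summing over $j$ gives (5).

To prove (6), note that step $j$ of $\sigma_\omega$ is the halfspace $\{\xi+h\,\omega_j\cdot x/20>t_j\}$. Its boundary in $K$ lies in $S_j^\circ$, so different steps change on disjoint sets. By Lemma 3.1, each step differs from the corresponding step of $\sigma_0$ with probability at most $Ch\theta$. This gives the first inequality.

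Now suppose $\omega_j\ne\tilde\omega_j$. Let $z$ be orthonormal coordinates of the projection of $x$ onto the span of these two vectors, which has dimension $d\le2$. For fixed $z\in[-a,a]^d$, the two steps disagree on an interval of values of $\xi$. This interval lies in $[-2a,2a]$ and has length $h|(\omega_j-\tilde\omega_j)\cdot x|/20$. By (F1) applied to $(\xi,z)$, the steps disagree with probability at least $ch\theta$. Hence $|\sigma_\omega-\sigma_{\tilde\omega}|=1/J$ on a set of probability at least $c\theta$, which gives the second inequality. ∎
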